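# A Cube-Root Resolution Limit for Likelihood-Based Ranking of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Item response theory is expected to rank large language models (LLMs) more reliably than average accuracy, because it weights items by their discrimination. We ask whether this is true for two nearly tied models when the two-parameter logistic model is fitted by joint likelihood and items far outnumber models. It is not, even when the model is correctly specified. In a near tie, the likelihood ratio between the two orders is, with high probability, exactly $4^{G_+-G_-}$. Here $G_+$ and $G_-$ count the wins of each model on items that every stronger model solves and every weaker model fails. For a fixed, large number $N$ of models, the efficiency relative to average accuracy is therefore exponentially small in $N$. We also determine the smallest ability gap that the likelihood resolves from $J$ items. This gap is not monotone in $N$. It reaches order $(\log J/J)^{1/3}$ at some $N\asymp\log J$, whereas accuracy resolves gaps of order $J^{-1/2}$. Deleting the items above restores the rate $J^{-1/2+o(1)}$.

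## 1 Introduction

A leaderboard is most often consulted about models whose scores are close. Any reasonable scoring rule separates a strong model from a weak one, so the choice of rule matters mainly in near ties.

Qu, Heng, Zeng and Liu [1] rank LLMs by fitting the two-parameter logistic (2PL) model. They minimize the cross-entropy jointly over abilities and item parameters, with discriminations that are non-negative but have no upper bound. Their algorithm, `cBMM`, makes this fast. They take the rank order of the abilities as the identifiable target, and they suggest that models which rise relative to their accuracy rank were underrated by accuracy.

However, the item weights are estimated from the same responses that they are used to weight. Existing theory for this likelihood bounds the fitted parameters and lets both dimensions grow [2, 3]. With few models, some fitted discriminations diverge, as was recently reported for a panel of 29 LLMs [4]. This raises the question: **when two models are nearly tied, which items decide their order, and is that order more reliable than the one given by accuracy?**

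We answer it when items far outnumber models. The contributions are as follows:

- **Rank consistency**: For every fixed number of models, the likelihood recovers a fixed true ranking. At the same time, `cBMM` can be trapped at each of the $N!$ rankings.
- **An exact formula for near ties**: The likelihood orders two close models by a majority vote over an exponentially small fraction of the items. The other items cancel exactly.
- **A sharp resolution**: We find, up to constant factors, the gap at which the order changes from a coin toss to correct. Adding models first makes it worse and then makes it better, with a cube-root worst case.
- **A repair**: Removing the items that appear to discriminate perfectly between the two models restores the square-root rate, up to a factor $N$.

Related work is discussed in Appendix A.1.

## 2 Preliminary

Let $\gamma_{ij}\in\{0,1\}$ indicate whether model $i\le N$ solves item $j\le J$. All entries are observed, and the temperature is one. Put $\psi(x)=\log(1+e^x)$ and $\Phi=\psi'$. The responses are independent, with
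$$\mathbb P(\gamma_{ij}=1)=\Phi(x^*_{ij}),\qquad x^*_{ij}=a_j^*\theta_i^*+b_j^*.$$
Let $S_j$ be the set of models that solve item $j$, and let $n_S$ be the number of items with $S_j=S$.

The loss of [1] is $\ell=\sum_jQ_j(a_j,b_j;\boldsymbol\theta)$, subject to $\mathbf a\ge\mathbf 0$, where
$$Q_j(a,b;\boldsymbol\theta)=\sum_i\{\psi(a\theta_i+b)-\gamma_{ij}(a\theta_i+b)\}.$$
It depends only on the score matrix $\mathbf X=\boldsymbol\theta\mathbf a^\top+\mathbf 1\mathbf b^\top$. At the current matrix $\tilde{\mathbf X}$, one `cBMM` iteration forms the upper bound
$$\ell(\tilde{\mathbf X})+\langle\nabla\ell(\tilde{\mathbf X}),\mathbf X-\tilde{\mathbf X}\rangle+\tfrac18\|\mathbf X-\tilde{\mathbf X}\|_{\rm F}^2$$
and minimizes it over $\mathbf a\ge\mathbf 0$, then over $\mathbf b$, then over $\boldsymbol\theta$.

Minimizers of $\ell$ need not exist, so we work with infima:
$$f_j(\boldsymbol\theta)=\inf_{a\ge0,\,b}Q_j(a,b;\boldsymbol\theta)\in[0,N\log2],\qquad L=\sum_jf_j,\qquad L^*=\inf L.$$
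The profile loss $L$ is upper semicontinuous and invariant under increasing affine maps of $\boldsymbol\theta$. If every solver of item $j$ lies strictly above every non-solver, then $f_j=0$. In contrast,
$$u\in S_j,\quad v\notin S_j,\quad\theta_u\le\theta_v\quad\Longrightarrow\quad Q_j(a,b;\boldsymbol\theta)\ge\max\{\log4,\ a(\theta_v-\theta_u)\},\tag{1}$$
as one sees by keeping only rows $u$ and $v$.

**Definition 1 (Likelihood order).** The log-likelihood ratio for placing model 1 above model 2 is
$$\Lambda=\inf_{\theta_1<\theta_2}L-\inf_{\theta_1>\theta_2}L.$$

If $\Lambda>0$, every fit with loss below $L^*+\Lambda$ has $\theta_1>\theta_2$. The reverse holds if $\Lambda<0$.

## 3 Methodology

We first study fixed ability gaps and then near ties. Throughout, $B\ge2$ is a constant and we assume the following.

- **(A1) Bounded truth.** We have $|\theta_i^*|\le B$, $|b_j^*|\le B$ and $1/B\le a_j^*\le B$. The empirical variance of $\boldsymbol\theta^*$ is at least $1/B$.

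No bound is placed on the fitted parameters. "With high probability" (whp) means with probability tending to one as $J\to\infty$.

### 3.1 Rank consistency

With $N$ fixed, each item brings two new parameters, so the abilities face an incidental parameter problem [5]. Their order survives it. The proof is in Appendix A.2.

**Theorem 1 (Rank consistency).** *Let $N\ge2$ and $m=\min_{S\subseteq\{3,\dots,N\}}(n_{S\cup\{1\}}-n_{S\cup\{2\}})$. If $m\ge0$, then $\Lambda\ge m\log4$. Consequently, if $N$ is fixed and the true abilities are fixed and distinct, then whp every minimizing sequence of $\ell$ eventually has the true ranking.*

### 3.2 Dependence on initialization

A single run of `cBMM` need not find that ranking. The proof is in Appendix A.3.

**Theorem 2 (Every ranking is a trap).** *Let $\pi$ be a ranking such that, for each $1\le k<N$, some item is solved by exactly its top $k$ models. There is a nonempty open set of starting points from which all `cBMM` iterates have ranking $\pi$ and the sequence of iterates has no limit point. For fixed $N$, whp this holds for all $N!$ rankings.*

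We therefore study $\Lambda$, which depends only on the data. If starting points are drawn from a density that is positive on $\{\mathbf a>\mathbf 0\}$, the best loss over repeated runs tends to $L^*$. When $\Lambda\ne0$, the best run thus eventually orders the pair by the sign of $\Lambda$.

### 3.3 Decisive items

The true parameters and $N$ may now depend on $J$. We add two assumptions.

- **(A2) Many items.** We have $J\to\infty$, $\log N=o(\log J)$ and $N\ge N_0$, where $N_0$ is a sufficiently large constant depending only on $B$.
- **(A3) A two-way race.** We have $\Delta:=\theta_1^*-\theta_2^*\ge0$ and $g:=\min_{i\ge3}|\theta_i^*-\theta_1^*|\ge N^{-2}$.

Assumption (A2) allows fixed $N$. Assumption (A3) allows the pair to sit anywhere on the leaderboard, including among equally spaced competitors. From here on, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $B$.

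**Definition 2 (Decisive item).** Let $A=\{i\ge3:\theta_i^*>\theta_1^*\}$. Item $j$ is *decisive* if $S_j=A\cup\{1\}$ or $S_j=A\cup\{2\}$. The numbers of items of these two kinds are $G_+$ and $G_-$.

For the top two models, a decisive item is one solved by one of them and by no other model. Let $q_j$ be the probability that item $j$ is decisive, and put
$$p=\frac1J\sum_jq_j,\qquad h=\frac{Np}{g}.$$
By (A1), $e^{-CN}\le p\le e^{-cN}$. The proofs of the next two statements are in Appendix A.5.

**Theorem 3 (Exact likelihood ratio).** *Assume (A1)–(A3). There is $c_0=c_0(B)>0$ such that, if $\Delta\le c_0h$ and $h\sqrt J/N\to\infty$, then whp:*

1. *(Majority vote) $e^\Lambda=4^{\,G_+-G_-}$;*
2. *(Collapse) $(\theta_1-\theta_2)/\operatorname{sd}(\boldsymbol\theta)\to0$ along every minimizing sequence.*

For fixed $N$, the second hypothesis is automatic and the first allows a fixed positive gap. The fitted gap then vanishes, although the true gap does not.

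Average accuracy is also a majority vote, over all items on which the two models disagree. Let $q_j'=\mathbb P(\gamma_{1j}\ne\gamma_{2j})$. Let $\mathcal N$ be the standard normal distribution function, and set $I(\mathbf w)=(\sum_jw_ja_j^*)^2/(J\sum_jw_j)$.

**Corollary 1 (Efficiency).** *Assume (A1)–(A3), with $N$ fixed and $\Delta=\lambda/\sqrt J$ for a fixed $\lambda>0$. Then*
$$\mathbb P(\Lambda>0)=\mathcal N\big(\tfrac\lambda2\sqrt{I(\mathbf q)}\big)+o(1),\qquad\mathbb P\Big(\sum_j\gamma_{1j}>\sum_j\gamma_{2j}\Big)=\mathcal N\big(\tfrac\lambda2\sqrt{I(\mathbf q')}\big)+o(1).$$
*The relative efficiency is $I(\mathbf q)/I(\mathbf q')\asymp p\le e^{-cN}$.*

### 3.4 Resolution

Accuracy orders the pair correctly whp when $\Delta\sqrt J\to\infty$. No rule improves this order, because exchanging the two abilities changes the law of the data by $O(J\Delta^2)$ in Kullback–Leibler divergence. The corresponding scale for the likelihood is
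$$r=\min\Big\{\frac1{\sqrt{Jp}},\ \ h+\Big(\frac pJ\Big)^{1/4}+\frac N{\sqrt J}\Big\}.$$
The proofs of the next two statements are in Appendix A.6.

**Theorem 4 (Sharp resolution).** *Under (A1)–(A3):*

1. *(Recovery) If $\Delta/r\to\infty$, then $\mathbb P(\Lambda>0)\to1$.*
2. *(Coin toss) If $\Delta/r\to0$ and $Jp/N^4\to\infty$, then $\mathbb P(\Lambda>0)$ and $\mathbb P(\Lambda<0)$ both tend to $1/2$.*
3. *(Repair) If the decisive items are deleted before fitting, then $\mathbb P(\Lambda>0)\to1$ whenever $\Delta\sqrt J/N\to\infty$.*

The repair needs no knowledge of the truth. By Hoeffding's inequality, $A$ is whp the set of models $i\ge3$ with higher accuracy than model 1.

**Corollary 2 (Cube-root limit).** *We have $r\le C\{\log J/(gJ)\}^{1/3}$, and $r$ has this order when $p\asymp\{g^2/(J\log^2J)\}^{1/3}$. If $p=J^{-\rho+o(1)}$, the resolutions are as follows, up to factors $J^{o(1)}$.*

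| Range | Likelihood | Accuracy |
|---|---|---|
| $0\le\rho\le1/3$ | $J^{-(1-\rho)/2}$ | $J^{-1/2}$ |
| $1/3\le\rho\le1$ | $J^{-(1+\rho)/4}$ | $J^{-1/2}$ |
| $\rho\ge1$ | $J^{-1/2}$ | $J^{-1/2}$ |

Adding models decreases $p$. In the first range the decisive items control the order, and having fewer of them makes their vote noisier. In the second range the other items can outweigh that noise. In the third range the decisive items are too few to affect the exponent.

## 4 Examples

We illustrate the results with two exact calculations.

**One item outweighs a lead of 99.** Take $N=3$ and a ranking $\theta_u>\theta_v>\theta_w$. A non-constant item fitted with $a=0$ has loss $\log(27/4)$.

- Patterns $\{u\}$ and $\{u,v\}$ have loss zero.
- Patterns $\{w\}$ and $\{v,w\}$ are best fitted by $a=0$.
- Pattern $\{v\}$ gains from $a>0$ only if $\theta_v$ is above the mean ability, and pattern $\{u,w\}$ only if it is below. Their losses have infimum $\log4$, approached as $\theta_v\uparrow\theta_u$ and $\theta_v\downarrow\theta_w$ respectively.

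The largest saving over $\mathbf a=\mathbf 0$ under this ranking is therefore
$$(n_{\{u\}}+n_{\{u,v\}})\log\tfrac{27}4+\max(n_{\{v\}},n_{\{u,w\}})\log\tfrac{27}{16}.$$
Now take 401 items, with $n_{\{1\}}=n_{\{1,2\}}=n_{\{1,3\}}=100$ and $n_{\{2\}}=101$. The three models solve 300, 201 and 100 items. Comparing the six rankings gives $e^\Lambda=4^{100-101}$, so the likelihood puts model 2 first.

**More models give a worse comparison.** Let $a_j^*=1$, $b_j^*=0$, $\theta_1^*=0$ and $\theta_2^*=-\Delta$. Split the other models as evenly as possible between abilities $+1$ and $-1$. Then $g=1$, $q_j'=1/2$ and $p=\Phi(1)^{N-2}/2$.

For fixed $N\ge N_0$, the efficiency in Corollary 1 is exactly $\Phi(1)^{N-2}$. Each additional model multiplies the number of items needed to order the pair by $1+e^{-1}\approx1.37$. For a suitable $N\sim\log J/\{3\log(1+e^{-1})\}$, Corollary 2 gives $r\asymp(\log J/J)^{1/3}$. At $\Delta=J^{-1/3}$, accuracy then errs with probability at most $e^{-cJ^{1/3}}$, while the likelihood errs with probability tending to $1/2$.

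## 5 Conclusion

With unbounded discriminations, the joint 2PL loss drops by $\log4$ for each decisive item that the fitted order satisfies, however small the fitted gap. In a near tie these jumps outweigh the remaining data. The ranking stays consistent, but its resolution can deteriorate from a square-root to a cube-root rate.

**Limitation and future work.** The constant $N_0$ is not explicit. When $Jp=O(N^4)$, the resolution is located only between $J^{-1/2}$ and $NJ^{-1/2}$. Theorems 3 and 4 concern the infimum of the loss, and a run stopped early may behave differently. Under (A1) the effect disappears once $N$ is a large multiple of $\log J$, so it does not contradict the experiments of [1] with 2211 models. Very hard items, which (A1) excludes, could keep decisive items common on larger leaderboards. That case remains open.

**Impact statement.** On a small panel of models, a reversal between the accuracy order and the likelihood order is not by itself evidence that accuracy was wrong. Reporting $G_+$ and $G_-$, and refitting without those items, shows whether the reversal rests on them.

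## A Appendices

### A.1 Related work

**Joint likelihood and separation.** Haberman [6] proved consistency in the Rasch model as both dimensions grow. With complete data, that model ranks by accuracy, so our question does not arise. The results for unknown discriminations in [2, 3] restrict the fit to a bounded set, on which the profile loss has no jumps.

The divergence of jointly estimated discriminations was noted by Lord [7] and emphasized by Wright [8]. It is an instance of separation in logistic regression [9], for which [10] gives a general criterion when the predictor is linear in the parameters. These works concern the existence of estimates. Theorems 3 and 4 determine the effect of separation on the estimated order, and we know of no earlier result of that kind.

**IRT-based evaluation with few models.** Jiang et al. [11] document unreliable estimation on small panels. Cong et al. [12] find in simulations that conventional marginal likelihood concentrates its estimated information on a few items, and they propose integrating out the item parameters instead. This is the closest observation to ours, although it is empirical and concerns a different estimator. Zheng and Yang [13] measure the sensitivity of near ties to benchmark composition.

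**Techniques.** Decisive items are perfect response patterns in the sense of Guttman scaling. The exchange in Appendix A.2 is a standard rearrangement argument. Conditioning on disagreements goes back to McNemar [14], and the use of $|\psi'''|\le\psi''$ follows Bach [15].

### A.2 Proof of Theorem 1

Write $f_S$ for the profile loss of an item with solver set $S$. Take $\boldsymbol\theta$ with distinct entries and $\theta_1<\theta_2$. Let $\boldsymbol\theta'$ exchange its first two entries. Then
$$L(\boldsymbol\theta)-L(\boldsymbol\theta')=\sum_{S\subseteq\{3,\dots,N\}}(n_{S\cup\{1\}}-n_{S\cup\{2\}})\{f_{S\cup\{1\}}(\boldsymbol\theta)-f_{S\cup\{2\}}(\boldsymbol\theta)\}.$$
At any $(a,b)$, the losses of the two patterns differ by $a(\theta_2-\theta_1)\ge0$. Hence every term is non-negative.

For $S=\{i\ge3:\theta_i>\theta_2\}$ we have $f_{S\cup\{2\}}=0$, while $f_{S\cup\{1\}}\ge\log4$ by (1). The sum is therefore at least $m\log4$. By upper semicontinuity, restricting to distinct entries does not change the infimum over $\{\theta_1<\theta_2\}$. Thus $\Lambda\ge m\log4$.

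The probabilities of $S_j=S\cup\{1\}$ and $S_j=S\cup\{2\}$ have ratio $e^{a_j^*(\theta_1^*-\theta_2^*)}$, and both are bounded below for fixed $N$. If $\theta_1^*>\theta_2^*$ are fixed, Hoeffding's inequality gives $m>0$ whp. Apply this to every pair. ∎

### A.3 Proof of Theorem 2

*Step 1: A barrier.* Let $K$ be the open cone of ability vectors with ranking $\pi$, and let $\beta=\inf_{\partial K}L$. A point of $\partial K$ ties two positions $k,k+1$. By (1), an item solved by exactly the top $k$ models has loss at least $\log4$ there.

Move $\boldsymbol\theta$ slightly into $K$, keep the other item parameters, and refit this item to a loss near zero. This shows $\inf_KL\le\beta-\log4$. So $O=\{(\boldsymbol\theta,\mathbf a,\mathbf b):\boldsymbol\theta\in K,\ \ell<\beta\}$ is nonempty and open in the feasible set.

*Step 2: Invariance.* One iteration traces three line segments. On each, the surrogate is convex and is minimized at the endpoint. Hence $\ell$ never exceeds its starting value along the path. A path starting in $O$ cannot reach $\partial K$, so it stays in $O$.

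*Step 3: Divergence.* On $O$ we have $\boldsymbol\theta\ne\mathbf 0$. We also have $\mathbf a\ne\mathbf 0$, since otherwise the same loss would occur at $\boldsymbol\theta=\mathbf 0\in\partial K$. So the block problems are strictly convex and the iteration map is continuous on $O$.

A limit point would have loss below $\beta$, and would thus lie in $O$. By continuity, an iteration from it would leave $\ell$ unchanged. By strict convexity, no block would move. The surrogate has the same gradient as $\ell$ at that point, so $(\mathbf a,\mathbf b)$ would minimize the convex function $\ell(\boldsymbol\theta,\cdot,\cdot)$. This is impossible, because a separated item does not attain its infimum.

Finally, for fixed $N$, whp every subset of models occurs as some $S_j$. ∎

### A.4 Expansion of the profile loss

Assume (A1)–(A3). We enlarge $N_0$ finitely many times. By (A2), every fixed power of $N$ is $J^{o(1)}$. Put $\zeta_{ij}=\gamma_{ij}-\Phi(x_{ij}^*)$.

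Lemmas 1–4 locate all nearly optimal ability vectors. Lemmas 5 and 6 expand $L$ around a tie.

**Lemma 1 (Localization).** *Let $0<\tau\le1$, and let $N_0$ be large in terms of $B$ and $\tau$. Whp, every $\boldsymbol\theta$ with $L(\boldsymbol\theta)\le L^*+J/N$ has an increasing affine image within sup-distance $\tau$ of $\boldsymbol\theta^*$.*

*Proof.* For an ordering $\pi$ of the rows, call column $j$ *$\pi$-regular* if all partial sums of $\zeta_{ij}$ along $\pi$ are at most $N^{2/3}$ in absolute value. A column fails this with probability at most $2Ne^{-2N^{1/3}}\le N^{-2}/2$. By Hoeffding's inequality, with probability at least $1-N!\,e^{-J/(2N^4)}$, every $\pi$ has at most $JN^{-2}$ irregular columns. Also, whp $|\sum_ja_j^*\zeta_{ij}|\le J/N$ for all $i$. We work on these events.

Let $\pi$ sort $\boldsymbol\theta$. Choose item parameters with $Q_j\le\min(f_j+1/N,\ N\log2)$. Their score matrix satisfies $\ell(\mathbf X)\le L^*+2J/N$.

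*Step 1: Most scores are accurate.* Clip the entries of $\mathbf X$ to $[-\log N,\log N]$ to obtain $\mathbf X'$. Each entry's loss rises by at most $1/N$, so $\ell(\mathbf X')\le\ell(\mathbf X^*)+2J$.

The columns of $\mathbf X'$ are monotone along $\pi$, and those of $\mathbf X^*$ are monotone along the true order. Summation by parts on regular columns, and the trivial bound on the others, give $|\sum\zeta_{ij}(x'_{ij}-x^*_{ij})|\le CJN^{2/3}\log N$. Therefore
$$\sum_{i,j}\{\psi(x'_{ij})-\psi(x^*_{ij})-\Phi(x^*_{ij})(x'_{ij}-x^*_{ij})\}\le CJN^{2/3}\log N.$$
Each summand is at least $c\min\{(x_{ij}-x_{ij}^*)^2,1\}$.

Put $\xi=N^{-1/20}$. At most $\xi^2NJ$ entries have $|x_{ij}-x_{ij}^*|>\xi$. So all but $\xi J$ columns are *accurate*, meaning that they contain at most $\xi N$ such entries.

*Step 2: Item parameters.* Let $s$ be the mean true ability. By (A1) there is $\kappa=\kappa(B)>0$ with at least $\kappa N$ *low* rows, $\theta_i^*\le s-\kappa$, and at least $\kappa N$ *high* rows, $\theta_i^*\ge s+\kappa$. An accurate column is thus non-constant and has $a_j>0$.

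Apply the increasing affine change of scale that gives one accurate column its true parameters. Then $|\theta_i-\theta_i^*|\le B\xi$ on a set $T$ of at least $(1-\xi)N$ rows. In any accurate column, choose a low and a high row of $T$ whose score errors are at most $\xi$. These two rows give
$$|a_j-a_j^*|+|b_j-b_j^*|\le C\xi.$$

Now take any $\pi$-regular column. The sets $\{\theta_i\le s-\kappa/2\}$ and $\{\theta_i\ge s+\kappa/2\}$ are end segments of $\pi$, each with at least $(\kappa-\xi)N$ rows. By regularity, each contains at least $cN$ solvers and $cN$ non-solvers in $T$.

Since $Q_j\le N\log2$, one such solver in the lower segment has score at least $-C$. Likewise, one such non-solver in the upper segment has score at most $C$. As $a_j\ge0$, this gives $a_j+|b_j|\le C$.

*Step 3: Every row is accurate.* Fix $i$. Let $H(t)$ be the loss of row $i$ on the $\pi$-regular columns when its ability is $t$. For $|t-\theta_i^*|\le1$, Step 2 gives
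$$H'(t)=\sum_ja_j^*\{\Phi(a_j^*t+b_j^*)-\Phi(x_{ij}^*)\}+O(\xi J).$$
Hence $H(\theta_i^*\pm\tau)-H(\theta_i^*)\ge c\tau^2J$.

Suppose $|\theta_i-\theta_i^*|>\tau$. Move $\theta_i$ to $\theta_i^*$ and reset the irregular columns to $a_j=b_j=0$. By convexity of $H$, the loss falls by at least $c\tau^2J-J/N>2J/N$. This contradicts $\ell(\mathbf X)\le L^*+2J/N$. ∎

**Notation for a pair.** Fix distinct $i,k$ with $\Delta_{ik}:=\theta_i^*-\theta_k^*\in[0,4\tau]$. Let $\mathbf d=\mathbf e_i-\mathbf e_k$ and
$$U_{ik}=\{\boldsymbol\eta:\eta_i=\eta_k,\ \|\boldsymbol\eta-\boldsymbol\theta^*\|_\infty\le3\tau\}.$$
Any $\boldsymbol\theta$ within $\tau$ of $\boldsymbol\theta^*$ equals $\boldsymbol\eta+\delta\mathbf d$ with $\boldsymbol\eta\in U_{ik}$ and $|\delta|\le3\tau$.

Put $\varepsilon_j=\gamma_{ij}-\gamma_{kj}$, $z=(a,b)$ and $x=a\eta_i+b$. Then
$$Q_j(z;\boldsymbol\eta+\delta\mathbf d)=Q_j(z;\boldsymbol\eta)-\varepsilon_ja\delta+E,\tag{2}$$
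where $E=\psi(x+a\delta)+\psi(x-a\delta)-2\psi(x)\in[0,a^2\delta^2/4]$.

Let $\mathcal F$ be generated by the other rows and the sums $\gamma_{ij}+\gamma_{kj}$. The functions $Q_j(\cdot;\boldsymbol\eta)$ are $\mathcal F$-measurable. Given $\mathcal F$, the nonzero $\varepsilon_j$ are independent signs with means $\tanh(a_j^*\Delta_{ik}/2)$.

Call item $j$ *good* if $\|\sum_{l\ne i,k}\zeta_{lj}(\theta_l^*,1)\|\le N^{2/3}$, and *bad* otherwise. Let $\mathcal E_{ik}\in\mathcal F$ be the event that at most $JN^{-14}$ items are bad and at least $cJ$ items have $\varepsilon_j\ne0$. By Hoeffding's inequality, whp these events hold for all pairs.

Write $\alpha_j(\boldsymbol\eta)$ for the minimizing slope of $Q_j(\cdot;\boldsymbol\eta)$ when it exists.

**Lemma 2 (Good items).** *There is $\tau=\tau(B)\in(0,1/6]$ such that, for all good $j$, all $\boldsymbol\eta,\boldsymbol\eta'\in U_{ik}$ and all $|\delta|\le3\tau$, we have $\alpha_j(\boldsymbol\eta)\asymp1$ and*
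$$c\delta^2\le f_j(\boldsymbol\eta+\delta\mathbf d)-f_j(\boldsymbol\eta)+\varepsilon_j\alpha_j(\boldsymbol\eta)\delta\le C\delta^2,\tag{3}$$
$$|\alpha_j(\boldsymbol\eta)-\alpha_j(\boldsymbol\eta')|\le N^9\|\boldsymbol\eta-\boldsymbol\eta'\|_\infty^{1/2}.\tag{4}$$

*Proof.* Let $\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le6\tau$. For small $\tau$, the variance condition makes the Hessian of $Q_j(\cdot;\boldsymbol\theta)$ at least $cN$ times the identity on the unit ball around $z^*=(a_j^*,b_j^*)$. The gradient at $z^*$ has norm at most $C(N^{2/3}+\tau N)$. For small $\tau$ and large $N_0$, the unique minimizer is therefore within $1/(2B)$ of $z^*$.

Let $z_\delta=(a_\delta,b_\delta)$ be the minimizer at $\boldsymbol\eta+\delta\mathbf d$. Evaluating (2) at $z_0$ gives the upper bound in (3). At $z_\delta$ we have $E\ge c\delta^2$. With $s=|a_\delta-a_0|$, the middle expression in (3) is thus at least
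$$cNs^2-s|\delta|+c\delta^2\ge(c-C/N)\delta^2.$$

For (4), use $|Q_j(z;\boldsymbol\eta)-Q_j(z;\boldsymbol\eta')|\le Na\|\boldsymbol\eta-\boldsymbol\eta'\|_\infty$. If $z'$ is the minimizer at $\boldsymbol\eta'$, this gives
$$Q_j(z';\boldsymbol\eta)-f_j(\boldsymbol\eta)\le N\{\alpha_j(\boldsymbol\eta)+\alpha_j(\boldsymbol\eta')\}\|\boldsymbol\eta-\boldsymbol\eta'\|_\infty.\tag{5}$$
The left side is at least $cN\{\alpha_j(\boldsymbol\eta)-\alpha_j(\boldsymbol\eta')\}^2$. ∎

We fix this $\tau$ from now on.

**Lemma 3 (Weighted votes).** *Let $V\subseteq U_{ik}$ be deterministic. Let $\mathcal J$ be an $\mathcal F$-measurable set of items with $\varepsilon_j\ne0$ that includes all such good items. Suppose that on $V$ their slopes exist, are at most $CN^3$, and satisfy (4). On $\mathcal E_{ik}$, the sum $Z(\boldsymbol\eta)=\sum_{j\in\mathcal J}\varepsilon_j\alpha_j(\boldsymbol\eta)$ satisfies*
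$$cJ\Delta_{ik}-W\le Z(\boldsymbol\eta)\le CJ\Delta_{ik}+W\quad\text{for all }\boldsymbol\eta\in V,\tag{6}$$
*where $W\ge0$ and $\mathbb E[W\mid\mathcal F]\le CN\sqrt J$.*

*Proof.* On $\mathcal E_{ik}$ we have $\sum_{\mathcal J}\alpha_j\asymp J$ and $\sum_{\mathcal J}\alpha_j^2\le CJ$. Hence $\mathbb E[Z\mid\mathcal F]\asymp J\Delta_{ik}$.

Let $W=\sup_V|Z-\mathbb E[Z\mid\mathcal F]|$. Conditionally, the centered sum has sub-Gaussian increments for the Euclidean distance between the vectors $(\alpha_j(\boldsymbol\eta))_j$. By (4), these vectors have a $u\sqrt J$-net of log-cardinality at most $CN\log(N/u)$ for $0<u\le C$.

Dudley's inequality [16, Theorem 8.1.3] bounds the expected supremum of the increments by a constant times the integral of the square root of the log-covering number. Adding the contribution of one base point gives
$$\mathbb E[W\mid\mathcal F]\le C\sqrt J\Big(1+\int_0^C\sqrt{N\log(N/u)}\,du\Big)\le CN\sqrt J.\qquad∎$$

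Call $\boldsymbol\theta$ a *near-minimizer* if $L(\boldsymbol\theta)\le L^*+JN^{-7}$. We always normalize near-minimizers as in Lemma 1.

**Lemma 4 (Spacing).** *Whp, every near-minimizer satisfies, for all pairs,*
$$\theta_i-\theta_k\asymp\Delta_{ik}\ \text{ if }\Delta_{ik}\ge N^{-3},\qquad|\theta_i-\theta_k|\le CN^{-3}\ \text{ if }0\le\Delta_{ik}<N^{-3}.$$

*Proof.* Lemma 1 covers $\Delta_{ik}>4\tau$. Otherwise write $\boldsymbol\theta=\boldsymbol\eta+\delta\mathbf d$, and apply Lemma 3 to the good items with $V=U_{ik}$. By Markov's inequality, whp $W\le JN^{-4}$ for all pairs.

The bad items contribute at most $JN^{-13}$ to $L$. Comparing $\boldsymbol\theta$ with $\boldsymbol\eta+\delta'\mathbf d$ by (3) gives
$$cJ\delta^2-Z\delta\le CJ\delta'^2-Z\delta'+2JN^{-7}\qquad(|\delta'|\le3\tau).$$
If $\Delta_{ik}\ge N^{-3}$, then $Z\asymp J\Delta_{ik}$. Taking $\delta'$ to be a small constant times $\Delta_{ik}$ yields $Z\delta\ge cJ(\delta^2+\Delta_{ik}^2)$, so $\delta\asymp\Delta_{ik}$. If $\Delta_{ik}<N^{-3}$, take $\delta'=0$ and use $|Z|\le CJN^{-3}$. ∎

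Decisive items can be much rarer than bad items. The other bad items must therefore be expanded to second order as well. The next lemma is deterministic.

**Lemma 5 (Curvature from one inversion).** *Let $\|\boldsymbol\theta\|_\infty\le B+1$. Suppose some non-solver of item $j$ lies at least $w>0$ above some solver. Then $Q_j(\cdot;\boldsymbol\theta)$ has a unique minimizer $\hat z$ on $\{a\ge0\}$, its slope is at most $N/w$, and every feasible $z$ satisfies*
$$Q_j(z;\boldsymbol\theta)-f_j(\boldsymbol\theta)\ge cw^2N^{-5}\min\{\|z-\hat z\|^2,\|z-\hat z\|\}.$$

*Proof.* By (1), $Q_j\le N\log2$ forces $a\le N/w$. It then bounds $b$, since both responses occur. This gives existence, and strict convexity gives uniqueness.

Let $\Phi_l$ be the fitted probabilities and $\omega_l=\Phi_l(1-\Phi_l)$. The Hessian at $\hat z$ has trace at most $CN$ and determinant
$$\mathcal D=\sum_{l<l'}\omega_l\omega_{l'}(\theta_l-\theta_{l'})^2.$$
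If the fitted slope is zero, then $\Phi_l=|S_j|/N$ and $\mathcal D\ge w^2/(4N^2)$.

Suppose the slope is positive. Let $u$ range over solvers and $v$ over non-solvers, and put $r_u=1-\Phi_u$ and $r_v=\Phi_v$. The score equations are $\sum r_u=\sum r_v=:\mu$ and $\sum r_u\theta_u=\sum r_v\theta_v$. Hence
$$\sum_{u,v}r_ur_v(\theta_u-\theta_v)=0.$$

Take the lowest solver $u_0$ and the highest non-solver $v_0$. Then $r_{u_0}+r_{v_0}\ge1$, so one of the two is at least $1/2$, and $\mu\ge1/2$. Each is the largest residual in its class, so both are at least $1/(2N)$. Their term in the last sum is at most $-w/(4N)$. It follows that
$$\sum_{\theta_u>\theta_v}r_ur_v(\theta_u-\theta_v)\ge\frac w{4N}.$$
For these pairs $\Phi_u\ge\Phi_v$, so $\omega_u\omega_v\ge(r_ur_v)^2$. The Cauchy–Schwarz inequality gives $\mathcal D\ge w^2/(16N^4)$.

In both cases the least eigenvalue is at least $cw^2N^{-5}$. Since $|\psi'''|\le\psi''$, this bound persists up to a constant factor on the unit ball around $\hat z$. First-order optimality gives the claim on that ball, and convexity extends it outside. ∎

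Now take the pair $(1,2)$ and assume $\Delta<N^{-3}$. By Lemma 4 and (A3), whp every near-minimizer equals $\boldsymbol\eta+\delta\mathbf d$ with $|\delta|\le\delta_0:=C_1N^{-3}$ and
$$\boldsymbol\eta\in V:=\Big\{\boldsymbol\eta\in U_{12}:\ c_2\le\frac{\eta_i-\eta_1}{\theta_i^*-\theta_1^*}\le C_2\ \text{ for all }i\ge3\Big\}.$$
The constants $C_1\ge1$, $c_2$ and $C_2$ depend only on $B$. For large $N_0$ we have $\delta_0\le\min(3\tau,\ c_2g/4,\ g/2)$.

**Lemma 6 (Expansion at a tie).** *On $\mathcal E_{12}$, for all $\boldsymbol\eta\in V$ and $0<\delta\le\delta_0$,*
$$L(\boldsymbol\eta\pm\delta\mathbf d)=L(\boldsymbol\eta)-G_\pm\log4+G_\mp\varphi\mp Z(\boldsymbol\eta)\delta+R_\pm.\tag{7}$$
*Here $Z$ satisfies (6), $R_\pm\asymp J\delta^2$, and $\varphi=\varphi(\boldsymbol\eta,\delta)$ satisfies*
$$c\,\frac\delta g\log\frac g\delta\le\varphi\le C\,\frac\delta g\log\frac{Ng}\delta.\tag{8}$$

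*Proof.* Good items are covered by (3). Call an item *inverted* in either of two cases:

- a model in $A$ fails it, while model 1 or 2 solves it;
- a model $i\ge3$ outside $A$ solves it, while model 1 or 2 fails it.

This property is $\mathcal F$-measurable. A non-inverted item with $\varepsilon_j\ne0$ is exactly a decisive item. In Steps 1–3, $\delta$ may have either sign.

*Step 1: Bad inverted items.* Lemma 5 applies at every $\boldsymbol\eta+\delta\mathbf d$ with $w=c_2g/2\ge cN^{-2}$. All minimizing slopes are therefore at most $CN^3$. For slopes $a$ in this range,
$$Q_j(z;\boldsymbol\eta)-f_j(\boldsymbol\eta)\ge cN^{-12}\{a-\alpha_j(\boldsymbol\eta)\}^2.$$
Together with (5), this proves (4). Evaluating (2) at the two minimizers, as in Lemma 2, gives
$$|f_j(\boldsymbol\eta+\delta\mathbf d)-f_j(\boldsymbol\eta)+\varepsilon_j\alpha_j(\boldsymbol\eta)\delta|\le CN^{12}\delta^2.$$

*Step 2: Bad non-inverted items with $\varepsilon_j=0$.* By symmetry, assume both models solve the item. If every model solves it, then $f_j\equiv0$. Otherwise all non-solvers lie at least $c_2g$ below $\eta_1$.

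Fix any $a\ge0$ and choose $b$ optimally at $\boldsymbol\eta$. The score equation for $b$ gives $\Phi(-x)\le Ne^{x-c_2ga}$. Since $\psi''(x)\le\min\{\Phi(-x),e^{-x}\}$, we obtain $\psi''(x)\le\sqrt N e^{-c_2ga/2}$. Thus
$$E\le a^2\delta^2e^{a|\delta|}\psi''(x)\le\sqrt N\,\delta^2a^2e^{-c_2ga/4}\le CN^5\delta^2.$$
The bound is uniform in $a$, so $0\le f_j(\boldsymbol\eta+\delta\mathbf d)-f_j(\boldsymbol\eta)\le CN^5\delta^2$.

*Step 3: Decisive items.* Here $f_j(\boldsymbol\eta)=\log4$, approached with $x=0$ and $a\to\infty$. This infimum is not attained, so decisive items are bad. If $\varepsilon_j\delta>0$, the item is separated and $f_j(\boldsymbol\eta+\delta\mathbf d)=0$.

If $\varepsilon_j\delta<0$, write $f_j(\boldsymbol\eta+\delta\mathbf d)=\log4+\varphi$ and $t=|\delta|/g$. By symmetry, $\varphi$ is the same for both kinds of decisive item. Choose $x=0$ and $a=\log(N/t)/(c_2g)$. The other models cost at most $t$ in total, and the pair costs at most $\log4+2a|\delta|$. This gives the upper bound in (8).

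For the lower bound, the pair costs at least $2\log(2\cosh(x/2))+a|\delta|$ by (2). If $|x|\ge1$, the excess over $\log4$ is at least a positive constant. If $|x|<1$, use another model within distance $C_2g$ of $\eta_1$. It costs at least $ce^{-C_2ga}$, so the excess is at least
$$t\,ga+ce^{-C_2ga}\ge ct\log(1/t).$$
The last inequality follows by comparing $ga$ with $\log(1/t)/(2C_2)$.

*Step 4: Summation.* Let $\mathcal J$ consist of the non-decisive items with $\varepsilon_j\ne0$. Lemma 3 applies by Lemma 2 and Step 1. The remainders of the good items sum to order $J\delta^2$. Those from Steps 1 and 2 total at most $CJN^{-2}\delta^2$ in absolute value. Hence $R_\pm\asymp J\delta^2$. ∎

**Reduction to the local problem.** Let $M=\inf_VL$. Let $M_\pm$ be the infimum of $L(\boldsymbol\eta\pm\delta\mathbf d)$ over $\boldsymbol\eta\in V$ and $0<\delta\le\delta_0$. Put $\Gamma_\pm=M-G_\pm\log4-M_\pm$. Letting $\delta\downarrow0$ in (7) shows $\Gamma_\pm\ge0$. With $D=G_+-G_-$,
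$$\Lambda':=M_--M_+=D\log4+\Gamma_+-\Gamma_-.\tag{9}$$

Let $L_\pm$ be the infimum of $L$ over $\{\pm(\theta_1-\theta_2)>0\}$, so that $\min(L_+,L_-)=L^*$. Our description of the near-minimizers gives, whp,
$$\min(M_\pm,\ L^*+JN^{-7})\le L_\pm\le M_\pm.$$
Consequently, whp,
$$\operatorname{sign}\Lambda=\operatorname{sign}\Lambda',\qquad\text{and}\qquad\Lambda=\Lambda'\ \text{ if }|\Lambda'|\le JN^{-7}.\tag{10}$$

Finally, $D$ is a sum of independent variables in $\{-1,0,1\}$, with
$$\mathbb ED=\sum_jq_j\tanh(a_j^*\Delta/2)\asymp Jp\Delta,\qquad Jp(1-C\Delta^2)\le\operatorname{Var}D\le Jp.\tag{11}$$

### A.5 Proof of Theorem 3 and Corollary 1

Take $c_0\le1$. Since $h\le N^3e^{-cN}<N^{-3}$, Lemma 6 applies. The hypothesis $h\sqrt J/N\to\infty$ implies $Jp\to\infty$ and $W=o_{\mathbb P}(Jh)$. So whp $cJp\le G_\pm\le2Jp$ and $\sup_V|Z|\le Cc_0Jh$.

By (8),
$$G_\mp\varphi+R_\pm\ge cJ\delta\Big(\frac pg\log\frac g\delta+\delta\Big).$$
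If $\delta\le g\sqrt p$, the first term in parentheses is at least $ch$, because $\log(1/p)\ge cN$. If $\delta>g\sqrt p$, the second term is at least $h$, because $g^2\ge N^{-4}\ge N\sqrt p$. Choosing $c_0$ small, we obtain
$$L(\boldsymbol\eta\pm\delta\mathbf d)\ge L(\boldsymbol\eta)-G_\pm\log4+cJh\delta.$$

Thus $\Gamma_+=\Gamma_-=0$ and $\Lambda'=D\log4$. Since $|\Lambda'|\le CJp\le JN^{-7}$, part 1 follows from (10).

The same inequality gives $L\ge L^*+cJh|\delta|$ at every near-minimizer. Hence $\delta\to0$ along a normalized minimizing sequence, while $\operatorname{sd}(\boldsymbol\theta)\ge c$. This proves part 2.

In Corollary 1, $h$ is bounded below, so Theorem 3 applies. The central limit theorem and (11) give the first formula. The accuracy difference satisfies (11) with $q_j'$ in place of $q_j$ and their mean in place of $p$, which gives the second. Finally, (A1) gives $I(\mathbf q)\asymp p$ and $I(\mathbf q')\asymp1$. ∎

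### A.6 Proof of Theorem 4 and Corollary 2

*Step 1: The size of $r$.* We have $h\asymp p\log(1/p)/g$ and $g=J^{o(1)}$. Put $p_*=\{g^2/(J\log^2J)\}^{1/3}$. At $p\asymp p_*$, both $(Jp)^{-1/2}$ and $h$ have order $\{\log J/(gJ)\}^{1/3}$, and the remaining terms in $r$ are smaller.

For the upper bound on $r$, use the first entry of the minimum when $p\ge p_*$ and the second when $p\le p_*$. Substituting $p=J^{-\rho+o(1)}$ gives the exponents in the table. They are sharp by part 2 of Theorem 4 when $\rho<1$, and by the general $J^{-1/2}$ limit when $\rho\ge1$.

*Step 2: General bounds.* By passing to subsequences, we may assume that each case distinction below is resolved in the same way for all $J$. If $\Delta\ge N^{-3}$, Lemma 4 gives $\Lambda>0$ whp. This case does not arise in part 2, since $r\le J^{-1/3+o(1)}$.

So assume $\Delta<N^{-3}$. Drop $G_\mp\varphi\ge0$ from (7) and optimize the quadratic in $\delta$. With (6), this gives
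$$\Gamma_-\le CW^2/J=O_{\mathbb P}(N^2),\qquad\Gamma_+\le CJ\Delta^2+O_{\mathbb P}(N^2).\tag{12}$$

*Step 3: Recovery.* Suppose first that $r=(Jp)^{-1/2}$. Then one of $h$, $(p/J)^{1/4}$ and $N/\sqrt J$ is at least $r/3$. Each possibility implies $p\ge J^{-1/3-o(1)}$, so $N^2=o(\sqrt{Jp})$. By (11), $D/\sqrt{Jp}\to\infty$ in probability. Equations (9), (10) and (12) give $\Lambda>0$ whp.

Otherwise $\Delta$ is of larger order than each of $h$, $(p/J)^{1/4}$ and $N/\sqrt J$. Take $\delta=c_1\Delta$ in (7), with $c_1$ a small constant. Since $\Delta\ge h$, we have $\log(Ng/\delta)\le CN$. Also $G_-=O_{\mathbb P}(Jp)$. Uniformly on $V$, therefore,
$$G_-\varphi=O_{\mathbb P}(Jh\Delta)=o_{\mathbb P}(J\Delta^2),\qquad W\delta=o_{\mathbb P}(J\Delta^2).$$
It follows that $\Gamma_+\ge cJ\Delta^2$ whp. By (11) and (12),
$$D\log4-\Gamma_-\ge-O_{\mathbb P}(\sqrt{Jp}+N^2)=-o_{\mathbb P}(J\Delta^2).$$
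This proves part 1.

*Step 4: Coin toss.* Here $Jp\to\infty$ and $\Delta\sqrt{Jp}\to0$. By (11) and the Lindeberg theorem, $D/\sqrt{Jp}$ converges to a standard normal variable. The condition $Jp/N^4\to\infty$ also gives $N/\sqrt J=o((p/J)^{1/4})$.

If $h\le(p/J)^{1/4}$, then $J\Delta^2+N^2=o(\sqrt{Jp})$. By (12), $\Gamma_\pm=o_{\mathbb P}(\sqrt{Jp})$. If $h>(p/J)^{1/4}$, then $\Delta=o(h)$ and $N/\sqrt J=o(h)$, so Theorem 3 applies. In both cases $\Lambda$ has the sign of $D$ whp. This proves part 2.

*Step 5: Repair.* Let $\tilde L$ be the profile loss without the decisive items. By Hoeffding's inequality and $p\le e^{-cN}$, whp
$$0\le L-\tilde L\le N(G_++G_-)\le JN^{-7}/2.$$
Every $\boldsymbol\theta$ with $\tilde L(\boldsymbol\theta)\le\inf\tilde L+JN^{-7}/2$ is therefore a near-minimizer of $L$. Lemma 4 settles the case $\Delta\ge N^{-3}$.

For $\Delta<N^{-3}$, the expansion (7), the identity (9) and the sign statement in (10) hold for $\tilde L$ with $G_\pm=0$. If $\Delta\sqrt J/N\to\infty$, the choice $\delta=c_1\Delta$ gives $\Gamma_+\ge cJ\Delta^2$ whp. Meanwhile $\Gamma_-=O_{\mathbb P}(N^2)=o_{\mathbb P}(J\Delta^2)$. This proves part 3. ∎
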